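# On the Sample Complexity of Graph Neural Networks on Sparse Random Graphs: A Phase Transition at Depth log\* n

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rademacher complexity of a Graph Neural Network (GNN) is controlled by how the data spread over Weisfeiler–Leman (WL) classes, and every message-passing layer refines these classes. We ask how many layers a GNN of unrestricted width can afford on sparse random graphs, and how many more it can afford by being smooth. For Erdős–Rényi graphs with $n$ nodes and constant average degree $c$, we show that one exponent $\gamma$, defined by a branching-process equation, answers both questions. A graph has about $n^{\gamma}$ node colors, a GNN with a linear head needs about $n^{\gamma/(1-\gamma)}$ samples, and a maximally expressive GNN needs about $\exp(n^{\gamma})$. We determine the asymptotics of $\gamma$, including the constant, at every fixed depth $L\ge2$. For $c\ge1$, we prove that $\gamma$ rises from $0$ to $1$ in a window of bounded width around depth $\log^* n$. We also determine the sample complexity under a Lipschitz constraint in the Tree Mover's Distance. While $\gamma<1/2$, smoothness trades off continuously against expressivity. Once $\gamma>1/2$, the sample complexity jumps from its unconstrained exponent to a constant at a single value of the smoothness exponent.

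## 1 Introduction

Message-passing GNNs (MPGNNs) with $L$ layers are at most as expressive as $L$ rounds of the 1-WL test, and sufficiently wide ones attain this limit [17, 23]. Expressivity has a statistical price. Morris et al. [16] tie the VC dimension of MPGNNs to the number of graphs and node colors that 1-WL distinguishes, and Garg et al. [10] bound their Rademacher complexity through architectural parameters. A metric line of work covers the space of graphs in a pseudo-metric for which the networks are Lipschitz [2, 14, 19, 21]. A prominent such pseudo-metric is the Tree Mover's Distance (TMD) [7].

Carrasco et al. [6] give a data-dependent form to both views. If $m$ samples fall into WL classes with frequencies $\mu_j$, the empirical Rademacher complexity is at most $\sum_j\sqrt{\mu_j/m}$, and this is tight for maximally expressive classes. For a $\lambda$-Lipschitz class, WL classes may be replaced by $\varepsilon$-balls at an additive cost $\lambda\varepsilon$. They conclude that smoothness can offset expressivity, and they suggest random graph models as a subject for future work.

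These bounds leave open how quickly the partition fragments as layers are added. We ask: *at what depth does message passing begin to memorize sparse random graphs, and does smoothness postpone it?* Worst-case counts cannot answer this, since star forests alone form $e^{\Theta(\sqrt n)}$ classes after one round. Typical nodes suggest that nothing happens before depth of order $\log\log n$, because their neighborhoods have bounded branching. The answer turns out to be $\log^*n$, and it is determined by a vanishing fraction of the nodes. Our *contributions* are:

**(i) Matching bounds from one exponent.** We determine the number of node colors and the sample complexity of MPGNNs with linear and with arbitrary heads (Theorem 1).

**(ii) A phase transition in depth.** We compute the exponent at every fixed depth and locate its transition at depth $\log^*n+O(1)$ (Theorem 2). For $c\geq 1$, the sample complexity with a linear head passes there from subpolynomial to superpolynomial in $n$.

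**(iii) The effect of geometry.** We determine the sample complexity of TMD-Lipschitz classes (Theorem 3) and derive a consequence for Wasserstein stability (Corollary 4).

To our knowledge, these are the first matching bounds for these quantities on sparse random graphs. Appendix A discusses the related work in probability and enumeration.

## 2 Notation and preliminaries

**Graphs.** Let $\mathcal G_n$ be the set of graphs on $[n]$, with all node attributes equal to $1$. Fix $c>0$. Samples are drawn independently from $G(n,c/n)$. Limits are taken as $n\to\infty$, possibly along a subsequence, and "w.h.p." means with probability $1-o(1)$. We write $s=\log n$, $\log_k$ for the $k$-fold natural logarithm, and $\log^*y=\min\{k\ge0:\log_ky\le1\}$.

**1-Weisfeiler–Leman.** Let $\mathcal T_L$ be the set of finite unlabeled rooted trees of height at most $L$. Two nodes have the same color after $L$ rounds if and only if their trees of non-backtracking walks of length at most $L$ are isomorphic [13]. We therefore identify colors with elements of $\mathcal T_L$. The color histogram of $G$ is $h(G)=(h_t(G))_{t\in\mathcal T_L}$, and $K_L(G)$ is its number of nonzero entries.

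**Tree Mover's Distance.** Let $d_L$ be the TMD [7] on computation trees with $L$ levels below the root. We allow any level weights in $[1/s,s]$, which includes constant weights and the Pascal-triangle weights of [7]. This pseudo-metric is the cost of a cheapest matching between the nodes of two graphs. Equal colors cost nothing. By induction on the recursive definition, distinct computation trees $\tau,\tau'$ cost between $s^{-L}$ and $s^L(|\tau|+|\tau'|)$. Hence

$$\tfrac12s^{-L}\|h(G)-h(G')\|_1\le d_L(G,G')\le2s^{2L}\|h(G)-h(G')\|_1, \tag{1}$$

where the second inequality assumes that all degrees are at most $s$. Our proofs apply to every pseudo-metric on histograms that satisfies (1).

**Hypothesis classes.** We study three classes of functions $\mathcal G_n\to[-1,1]$.

- $\mathcal F_L^{\rm lin}$ consists of the functions $G\mapsto\tanh\langle\beta,h(G)\rangle$ with $\beta\in\mathbb R^{\mathcal T_L}$.
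- $\mathcal F_L$ consists of all functions of $h(G)$. It is maximally expressive in the sense of [6].
- $\mathcal F_{L,\lambda}\subseteq\mathcal F_L$ consists of all functions that are $\lambda$-Lipschitz for $d_L$.

Since $\mathcal G_n$ is finite, the constructions of [17, 23] identify these with classes of $L$-layer MPGNNs of unrestricted width. The first has a sum or mean readout and a linear head, as in [6]. The second has an arbitrary head, and the third imposes a Lipschitz certificate $\lambda$.

**Generalization.** With independent uniform signs $\sigma_i$, the population Rademacher complexity is

$$\mathcal R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(G_i).$$

Fix $\eta\in(0,1)$. By *sample complexity* we mean $m^*(\mathcal F)=\min\{m:\mathcal R_m(\mathcal F)\le\eta\}$. None of our exponents depends on $\eta$.

## 3 Sample complexity: From colors to metrics

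For $t\in\mathcal T_L$, let $p_t$ be the probability that a Galton–Watson tree with Poisson$(c)$ offspring, cut at depth $L$, is isomorphic to $t$. Put

$$Z_L(\theta)=\sum_{t\in\mathcal T_L}p_t^{\theta},\qquad0<\theta\le1.$$

This sum is finite (Lemma 7). For $L\ge1$ it decreases continuously and strictly from $\infty$ to $1$.

**Definition 1 (Color exponent).** For $L\ge3$, the *color exponent* $\gamma=\gamma(n,L)\in(0,1)$ is the solution of
$$Z_L(\gamma)=n.$$
For $L=2$, we set $\gamma=2\pi/\sqrt{3\log n\log\log n}$.

Except in Theorem 2, we assume that either $L=2$ or $3\le L=L(n)\le\sqrt{\log\log n}$. We also assume $\gamma\to\gamma_0\in[0,1]$, which can be arranged by passing to a subsequence.

### 3.1 Sample complexity through the lens of color diversity

**Theorem 1 (Bounds based on colors).**

(a) W.h.p., $K_L(G)=n^{(1+o(1))\gamma}$.

(b) $m^*(\mathcal F_L)=\exp\big(n^{(1+o(1))\gamma}\big)$.

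(c) If $\gamma_0<1$, then $m^*(\mathcal F_L^{\rm lin})=n^{(1+o(1))\gamma/(1-\gamma)}$. If $\gamma_0=1$, then $m^*(\mathcal F_L^{\rm lin})$ grows faster than every power of $n$.

The proof is in Appendix C.5. The exponent in (c) solves $m=(mn)^{\gamma}$, so a linear head stops memorizing when the number of samples overtakes the number of colors one expects in the whole dataset. Next we describe how $\gamma$ depends on depth.

**Theorem 2 (Transition in depth).** Let $L=L(n)\ge3$.

(a) For fixed $L$ and every $c>0$,
$$\gamma\sim\frac{\pi^2}{6\,\log_{L-1}n\;\log_Ln}.$$

(b) $\gamma\to0$ if and only if $L-\log^*n\to-\infty$.

(c) If $L-\log^*n\to+\infty$, then $\gamma\to\gamma_c$, where $\gamma_c=1$ for $c\ge1$ and $\gamma_c\in(0,1)$ for $c<1$. Conversely, $\gamma\to1$ implies $L-\log^*n\to+\infty$.

(d) Every number in $(0,\gamma_c)$ is the limit of $\gamma$ along some sequence with $L=\log^*n+O(1)$.

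The proof is in Appendix C.1. For $c\ge1$, the two theorems give the following picture.

| Depth | Node colors | $m^*(\mathcal F_L^{\rm lin})$ | $\log m^*(\mathcal F_L)$ |
|---|---|---|---|
| $L-\log^*n\to-\infty$ | $n^{o(1)}$ | $n^{o(1)}$ | $n^{o(1)}$ |
| $L-\log^*n$ bounded, so $0<\gamma_0<1$ | $n^{\gamma_0+o(1)}$ | $n^{\gamma_0/(1-\gamma_0)+o(1)}$ | $n^{\gamma_0+o(1)}$ |
| $L-\log^*n\to+\infty$ | $n^{1-o(1)}$ | superpolynomial | $n^{1+o(1)}$ |

The last row extends to all larger depths. Each of the three quantities increases with $L$, and w.h.p. $G$ is one of the $e^{O(n\log n)}$ graphs with at most $cn$ edges, so Lemma 5 applies. On this scale, slightly more than $\log^*n$ rounds of 1-WL already cost as much as a complete isomorphism invariant.

**Remark 1.** Rare nodes drive the transition. A ball of radius $L$ has expected size at most $(1+c)^L=s^{o(1)}$. Thus, throughout our range of depths, all but $o(n)$ nodes share only $n^{o(1)}$ colors w.h.p.

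### 3.2 The effect of geometry

A GIN with sum readout has a TMD certificate equal to the product of the Lipschitz constants of its layers [7]. A mean readout divides this certificate by $n$. We interpolate by taking $\lambda=n^{-b}$.

**Theorem 3 (Bounds based on the metric).** Fix $b\ge0$ and let $\lambda=n^{-b}$.

(a) If $b<\gamma_0$, then $\log\log m^*(\mathcal F_{L,\lambda})\sim\gamma\log n$.

(b) If $\gamma_0\le b<1/2$ and $L\ge3$, then
$$\log\log m^*(\mathcal F_{L,\lambda})\sim\frac{1-2b}{1-2\gamma_0}\,\gamma\log n .$$
For $L=2$, the fraction is replaced by $\sqrt{1-2b}$.

(c) If $b>\max\{\gamma_0,1/2\}$, then $\mathcal R_m(\mathcal F_{L,\lambda})\le m^{-1/2}+o(1)$ uniformly in $m$. In particular, $m^*(\mathcal F_{L,\lambda})=O(1)$.

The proof is in Appendix C.5. When $\gamma_0<1/2$, common colors dominate the fluctuations of the histogram. Tightening the certificate then hides the rare colors gradually, which gives the trade-off in (b).

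When $\gamma_0>1/2$, regime (b) is empty, because rare colors dominate the fluctuations. Apart from the boundary value $b=\gamma_0$, a certificate either leaves the exponent of Theorem 1(b) unchanged or makes the whole class nearly constant on typical graphs.

## 4 Distances across datasets

For datasets $S,S'$ of size $m$, let $W_1(S,S')=\min_\pi\frac1m\sum_id_L(G_i,G'_{\pi(i)})$, where $\pi$ ranges over permutations. Carrasco et al. [6] show that the empirical Rademacher complexities of a $\lambda$-Lipschitz class on $S$ and $S'$ differ by at most $\lambda W_1(S,S')$. Our estimates show how large this distance is under resampling.

**Corollary 4 (Independent datasets).** Two independent graphs satisfy $d_L(G,G')=n^{\max\{1/2,\gamma_0\}+o(1)}$ w.h.p. If $0<\varepsilon<\gamma_0$ is fixed and $\log m\le n^{\gamma_0-\varepsilon}$, then two independent datasets satisfy $W_1(S,S')\ge n^{\gamma_0-o(1)}$ w.h.p.

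Thus, for $\gamma_0\ge1/2$, matching $\exp(n^{\gamma_0-\varepsilon})$ samples optimally gains at most a factor $n^{o(1)}$ over comparing two single graphs. The proof is in Appendix C.5.

## 5 Conclusion

On sparse random graphs, the partition and covering bounds of [6] lead to a phase diagram governed by the color exponent. Its transition occurs at depth $\log^*n+O(1)$, and smoothness offsets expressivity gradually only while the exponent is below $1/2$.

**Limitations & Future work.** Our lower bounds concern classes of unrestricted width and do not describe any particular training algorithm. The results are first-order asymptotics of $\log m^*$ or $\log\log m^*$. Since iterated logarithms grow very slowly, they are not numerical predictions for benchmark sizes. We do not treat $L=1$ or the boundary $b=\max\{\gamma_0,1/2\}$. Growing average degree and heavy-tailed degree distributions are natural next cases.

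## References

1. S. Adam-Day, M. Benedikt, İ. İ. Ceylan, B. Finkelshtein. Almost surely asymptotically constant graph neural networks. NeurIPS, 2024.
2. O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785.
3. L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
4. A. Barbour, L. Holst, S. Janson. *Poisson Approximation*. Oxford, 1992.
5. C. Bordenave, P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. arXiv:1308.5725.
6. M. Carrasco, C. F. Deberaldini Netto, V. A. Martirosyan, E. Okoyomon, C. Graziani. On the Rademacher complexity of graph neural networks: Unifying expressivity and geometry. arXiv, 2025.
7. C.-Y. Chuang, S. Jegelka. Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. NeurIPS, 2022.
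8. J. Ding, Y. Jiang, H. Ma. Shotgun threshold for sparse Erdős–Rényi graphs. arXiv:2208.09876.
9. P. Erdős, J. Lehner. The distribution of the number of summands in the partitions of a positive integer. *Duke Math. J.*, 1941.
10. V. Garg, S. Jegelka, T. Jaakkola. Generalization and representational limits of graph neural networks. ICML, 2020.
11. G. H. Hardy, S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.*, 1918.
12. S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 1967.
13. A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. LICS, 2015.
14. R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.
15. S. Maskey, R. Levie, Y. Lee, G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. NeurIPS, 2022.
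16. C. Morris, F. Geerts, J. Tönshoff, M. Grohe. WL meet VC. ICML, 2023.
17. C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.
18. P. P. Pach, G. Pluhár, A. Pongrácz, C. Szabó. The number of rooted trees of given depth. *Electron. J. Combin.*, 2013.
19. L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464.
20. J. Rybicki, O. Verbitsky, M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192.
21. A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie, C. Morris. Covered Forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
23. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## Appendix A: Additional related works

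On $G(n,1/2)$, a constant number of refinement rounds identifies the graph [3, 20]. On $G(n,c/n)$, reconstruction from neighborhoods requires radius of order $\log n$ [8]. The constant there depends on the probability that two Galton–Watson trees are isomorphic, an analogue of $Z_L(2)$. Our transition comes much earlier and depends on powers below one. Bordenave and Caputo [5] describe macroscopic deviations of the neighborhood histogram at fixed depth, whereas we need its individual rare entries.

For normalized architectures, Maskey et al. [15] prove generalization bounds on graphon samples. Adam-Day et al. [1] prove that fixed networks become asymptotically constant in several random graph models, including sparse ones. Theorem 3(c) is in the spirit of these results, and parts (a) and (b) show where that behavior ends.

Counting distinct values through $\sum_t\min\{1,np_t\}$ is classical for independent samples [12]. Iterated logarithms and the constant $\pi^2/6$ also occur in the enumeration of rooted trees of fixed height [18], and our recursion is a weighted form of the usual generating-function recursion for such trees. The rewiring in Appendix C.4 is an instance of the standard switching method for random graphs.

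## Appendix B: Partitions, VC classes and multinomial vectors

We use the following published facts.

- A Poisson variable of mean $y$ has no atom larger than $(2ey)^{-1/2}$ [4].
- A class of $\pm1$-valued functions with VC dimension $d$ has empirical Rademacher complexity $O(\sqrt{d/m})$ [22].
- An integer $r$ has $\exp((1+o(1))\pi\sqrt{2r/3})$ partitions [11]. In all but an $o(1)$ fraction of them, both the largest part and the number of parts are at most $\sqrt r\log r$ [9].

We also use that there are at most $4^k$ rooted trees with at most $k$ nodes. The next lemma is the bound of [6], with an exceptional set added.

**Lemma 5.** Let $\mathcal F$ be a class of $[-1,1]$-valued functions. Suppose that $\mathcal E\subseteq\mathcal G_n$ is split into $P$ cells, on each of which every $f\in\mathcal F$ varies by at most $\delta$. Then $\mathcal R_m(\mathcal F)\le\sqrt{P/m}+\delta+\Pr(G\notin\mathcal E)$.

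*Proof.* Samples outside $\mathcal E$ contribute at most their proportion. Replacing each other sample by a representative of its cell costs at most $\delta$. A cell with $m_j$ samples then contributes at most $\sqrt{m_j}/m$, and $\sum_j\sqrt{m_j}\le\sqrt{Pm}$. ∎

**Lemma 6.** Let $A$ be a multinomial vector with $Y$ trials and $N$ coordinates, each of mean at least $y\ge2500$. For every $z\in\mathbb R^N$,
$$\Pr\big(\|A-z\|_1\le N\sqrt y/100\big)\le e\sqrt Y\,2^{-N}.$$

*Proof.* The vector $A$ is distributed as independent Poisson variables with the same means, conditioned to sum to $Y$. By Stirling's bound, the conditioning event has probability at least $1/(e\sqrt Y)$.

The event in the lemma forces at least $N/2$ coordinates to lie within $\sqrt y/50$ of their targets. Each Poisson coordinate does so with probability at most $(\sqrt y/25+1)/\sqrt y\le1/16$. A union bound over sets of coordinates gives $2^N16^{-N/2}=2^{-N}$. ∎

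## Appendix C: Proofs

The letter $C$ denotes constants that depend only on $c$ and on parameters declared fixed. The symbol $\Lambda$ denotes a quantity of the form $s^{O(L)}$, which may change between occurrences. The *cost* of a tree is $w_t=\log(1/p_t)$.

### C.1 The branching recursion

A tree in $\mathcal T_{L+1}$ is specified by the multiplicities $(k_t)_{t\in\mathcal T_L}$ of the subtrees below its root. By Poisson thinning, its probability is

$$e^{-c}\prod_{t\in\mathcal T_L}\frac{(cp_t)^{k_t}}{k_t!}. \tag{2}$$

By induction, if $t\in\mathcal T_L$ has $k$ nodes, $\ell$ of them at depth $L$, then

$$p_t=\frac{c^{k-1}e^{-c(k-\ell)}}{|\mathrm{Aut}\,t|}. \tag{3}$$

Truncation merges atoms and $y\mapsto y^\theta$ is subadditive, so $Z_L\le Z_{L+1}$. Also, $\log Z_L$ is convex and vanishes at $1$. Hence

$$\theta\mapsto\frac{\log Z_L(\theta)}{1-\theta}\quad\text{is nonincreasing on }(0,1). \tag{4}$$

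Let $E_L(\theta)=Z_L(\theta)^{-1}\sum_tp_t^\theta w_t$ be the mean cost under the tilted law. Put $a=\frac12\min\{1,c\}$ and $C_0=e^{ec}$, so that $c^k/k!\le C_0e^{-k}$.

**Lemma 7.** For all $L\ge0$ and $\theta\in(0,1]$,

$$aZ_L(\theta)-c\le\log Z_{L+1}(\theta)\le C_0\theta^{-1}Z_L(\theta), \tag{5}$$

$$1+E_{L+1}(\theta)\le C\theta^{-3}Z_L(\theta)\,\big(1+E_L(\theta)\big). \tag{6}$$

*Proof.* Let $g_\theta(y)=\sum_{k\ge0}(y^k/k!)^\theta$. By (2),
$$Z_{L+1}(\theta)=e^{-c\theta}\prod_{t\in\mathcal T_L}g_\theta(cp_t). \tag{7}$$
For $p\le1$ we have $\log g_\theta(cp)\ge\log(1+(cp)^\theta)\ge ap^\theta$. We also have $g_\theta(cp)-1\le C_0p^\theta\sum_{k\ge1}e^{-\theta k}\le C_0p^\theta/\theta$. This proves (5).

Under the tilted law on $\mathcal T_{L+1}$, the multiplicities are independent, and $\Pr(k_t=k)\le C_0p_t^\theta e^{-\theta k}$ for $k\ge1$. By (2), the cost is at most $c+C\sum_tk_t^2(1+w_t)$. Taking expectations proves (6). ∎

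**Lemma 8.** As $\theta\to0$, we have $\log Z_2(\theta)\sim\frac{\pi^2}6J$, where $J=1/(\theta\log(1/\theta))$.

*Proof.* By (7), $\log Z_2(\theta)=-c\theta+\sum_{j\ge0}\log g_\theta(e^{-v_j})$, where $e^{-v_j}=e^{-c}c^{j+1}/j!$ and so $v_j\sim j\log j$.

For fixed $y>0$ we have $\theta v_{\lfloor yJ\rfloor}\to y$. The corresponding factor $g_\theta$ therefore has lower limit at least $(1-e^{-y})^{-1}$. Fatou's lemma gives
$$\liminf\frac{\log Z_2(\theta)}J\ge\int_0^\infty-\log(1-e^{-y})\,dy=\frac{\pi^2}6.$$

For the upper bound, fix $\varepsilon\in(0,1/2)$. The terms with $j\le J^{1-\varepsilon}$ are each at most $\log(1+C_0/\theta)$, so they total $o(J)$. For larger $j$ and small $\theta$, we have $\theta v_j\ge(1-2\varepsilon)j/J$ and $g_\theta(e^{-v_j})\le(1-e^{-\theta v_j})^{-1}$. Comparison with the same integral bounds their sum by $\pi^2J/(6(1-2\varepsilon))$. ∎

**Proof of Theorem 2.** (a) For fixed $i\ge2$ and $\theta\to0$, (5) and Lemma 8 give
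$$\log\log Z_{i+1}=\log Z_i+O(\log(1/\theta))\sim\log Z_i.$$
Hence $\log_{L-1}Z_L\sim\log Z_2$. Since $Z_L$ is finite, $\gamma\to0$. Substituting $\theta=\gamma$ gives $\gamma\log(1/\gamma)\sim\pi^2/(6\log_{L-1}n)$. Thus $\log(1/\gamma)\sim\log_Ln$, and (a) follows.

For the other parts we compare $Z_L$ with a tower of exponentials. By (5), the numbers $y_i=2C_0\theta^{-1}Z_i(\theta)$ satisfy $y_{i+1}\le2C_0\theta^{-1}e^{y_i/2}\le e^{y_i}$. The numbers $y_i'=aZ_i(\theta)/2$ satisfy $y'_{i+1}\ge\frac a2e^{2y_i'-c}\ge e^{y'_i}$ once $Z_i(\theta)$ exceeds a constant $z_0=z_0(c)$. So, for $L\ge i$,

$$\log^*Z_L(\theta)\le L-i+\log^*\big(2C_0\theta^{-1}Z_i(\theta)\big), \tag{8}$$

$$\log^*Z_L(\theta)\ge L-i+\log^*\big(aZ_i(\theta)/2\big)\qquad\text{if }Z_i(\theta)\ge z_0. \tag{9}$$

(b) Suppose $L-\log^*n\to-\infty$. For every fixed $\theta$, (8) with $i=0$ eventually gives $Z_L(\theta)<n$, that is, $\gamma<\theta$.

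Conversely, suppose $L-\log^*n\ge-j$ along a subsequence. Choose $\theta$ so small that $Z_1(\theta)\ge z_0$ and $\log^*(aZ_1(\theta)/2)\ge j+2$. Then (9) gives $\gamma>\theta$ on that subsequence.

(c) Define $\gamma_c=\inf\{\theta:\sup_LZ_L(\theta)<\infty\}$. It is positive by (9) with $i=1$. If $\theta>\gamma_c$, then eventually $\gamma<\theta$. If $\theta<\gamma_c$, then some $Z_i(\theta)$ exceeds $z_0$, and (9) eventually gives $\gamma>\theta$ when $L-\log^*n\to+\infty$. Hence $\gamma\to\gamma_c$.

Let $c\ge1$. The probability $u_L$ of surviving to depth $L$ satisfies $u_{L+1}=1-e^{-cu_L}\ge u_L/(1+u_L)$, so $u_L\ge1/(L+1)$. After a nonempty generation, the size of the next one is Poisson with mean at least $1$, and its atoms are at most $1/2$. A tree of height exactly $L$ thus has $p_t\le2^{-L}$. It follows that $Z_L(\theta)\ge2^{(1-\theta)L}/(L+1)$, so $\gamma_c=1$.

Let $c<1$. The size of the full Galton–Watson tree $\mathbf T$ has an exponential tail. By subadditivity and Hölder's inequality,
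$$Z_L(\theta)\le\sum_k4^{k(1-\theta)}\Pr(|\mathbf T|=k)^\theta.$$
This is finite for $\theta$ near $1$, so $\gamma_c<1$.

For the converse, suppose $L-\log^*n\le j$ along a subsequence, with $j\ge0$. Put $i=j+1+\log^*(8C_0)$ and choose $\theta\in(1/2,1)$ with $Z_i(\theta)\le2$. Then $Z_L(\theta)<n$, by (8) if $L\ge i$ and by monotonicity otherwise. So $\gamma<\theta$ on that subsequence.

(d) Fix $\theta<\gamma_c$, let $L\to\infty$, and take $n=\lceil Z_L(\theta)\rceil$. Then (8) and (9) give $L=\log^*n+O(1)$. By (4), $1\le(1-\gamma)/(1-\theta)\le\log n/\log Z_L(\theta)\to1$. ∎

### C.2 Counting likely colors

From now on, the standing assumptions of Section 3 apply. Theorem 2(a) and monotonicity in $L$ show that, for large $n$,

$$\gamma\ge(\log s)^{-2}\ \text{ if }L\ge3,\qquad\gamma\ge(\log\log s)^{-2}\ \text{ if }L\ge4. \tag{10}$$

In all cases $\gamma s\ge s^{1/3}$, so $\Lambda=n^{o(\gamma)}$. Put $\varphi(x)=x$ if $L\ge3$, and $\varphi(x)=\sqrt x$ if $L=2$.

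A tree in $\mathcal T_L$ is *small* if all its degrees are at most $s$. It then has at most $2s^L$ nodes. A *hub family* is a set of small trees whose roots have a common degree $D\ge\sqrt s$ and whose other nodes have degree less than $D$.

**Proposition 9.** Fix $x>0$.

(a) There is a sequence $\theta\in(0,1]$ such that $\theta\to\gamma_0$, $Z_L(\theta)=n^{o(1)}$, and $n^{\theta x}Z_L(\theta)\le n^{(1+o(1))\varphi(x)\gamma}$.

(b) There is a hub family of at least $n^{(1-o(1))\varphi(x)\gamma}$ trees, each with $p_t\ge n^{-x}$.

*Proof.* We work with a fixed small $\varepsilon>0$ and let it tend to zero slowly at the end.

**Depth two.** For (a), take $\theta=\gamma/(2\sqrt x)$. By Lemma 8, both $\theta xs$ and $\log Z_2(\theta)$ are asymptotic to $\frac12\sqrt x\,\gamma s$.

For (b), put $r=\lfloor2(1-\varepsilon)xs/\log s\rfloor$ and $D=\lceil s^{2/3}\rceil$. Take a partition of $r$ whose largest part and number of parts are at most $\sqrt r\log r$. Give a root $D$ children, whose offspring numbers are the parts, padded with zeros. These trees form a hub family. Each has at most $D^D(\sqrt r\log r)^r$ automorphisms, so by (3) its cost is at most $(\frac12+o(1))r\log s\le xs$. The logarithm of their number is asymptotic to $\pi\sqrt{2r/3}\sim\sqrt{(1-\varepsilon)x}\,\gamma s$.

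**Depth at least three, part (a).** Put $\theta_-=(1-\varepsilon)\gamma$ and $\theta_+=\min\{1,(1+\varepsilon)\gamma\}$. We claim that, for large $n$,

$$Z_{L-1}(\theta_-)\ge s\log^5s,\qquad Z_{L-1}(\theta_+)\le s/\log^5s. \tag{11}$$

Write $\psi=\log Z_{L-1}$. By (5) and (10), $\psi(\gamma)=\log s+O(\log\log s)$. If $L=3$, Lemma 8 gives $\psi(\theta_\pm)\sim\psi(\gamma)/(1\pm\varepsilon)$, which proves (11). If $L\ge4$, then (4) gives
$$\psi(\theta_-)\ge(1+\varepsilon\gamma)\psi(\gamma),\qquad\psi(\theta_+)\le(1-\varepsilon\gamma)\psi(\gamma).$$
This proves (11) because $\gamma\log s/\log\log s\to\infty$ by (10).

Now (5), (10) and (11) give $\log Z_L(\theta_+)\le C_0s/(\gamma\log^5s)=o(\gamma s)$. Taking $\theta=\theta_+$ proves (a).

**Depth at least three, part (b).** Choose $\theta$ with $Z_{L-1}(\theta)=s\log^2s$. By (11), $\theta\ge\theta_-$. By (5), $Z_i(\theta)\le C\log s$ for all $i\le L-2$. Iterating (6) gives
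$$E_{L-1}(\theta)\le(C\log^7s)^L=s^{o(1)},$$
where we used $L\le\sqrt{\log s}$. By Markov's inequality, the trees in $\mathcal T_{L-1}$ of cost at most $s^{1/4}$ contribute at least half of $Z_{L-1}(\theta)$.

All costs are bounded below by a positive constant, because the root degree is Poisson$(c)$. So these costs lie in $O(\log s)$ intervals $[v,(1+\varepsilon)v]$ with $v\le s^{1/4}$. For one such interval, the corresponding set $\mathcal V$ of trees satisfies
$$|\mathcal V|\ge s\,e^{\theta v}.$$
Since $|\mathcal V|e^{-(1+\varepsilon)v}\le1$, we have $v\to\infty$.

Put $D=\lfloor xs/((1+2\varepsilon)v)\rfloor$, so that $s^{2/3}\le D\le s$ for large $n$. Attach any $D$ distinct members of $\mathcal V$ to a new root. By (2), the resulting tree has cost at most $c+D((1+\varepsilon)v-\log c)\le xs$. The number of such trees is
$$\binom{|\mathcal V|}D\ge\Big(\frac{|\mathcal V|}D\Big)^D\ge e^{\theta vD}\ge\exp\Big((1-o(1))\frac{1-\varepsilon}{1+2\varepsilon}\,x\gamma s\Big).$$

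Finally, suppose that a member of $\mathcal V$ has a node with $j\ge1$ children. Its probability is at most the expected number of such nodes in the truncated branching process, which is at most $(1+c)^LC_0e^{-j}$. Hence $j\le s^{1/4}+O(L)<D-1$, and we have constructed a hub family. ∎

### C.3 Local estimates

The *view* of a node $v$ is the rooted graph formed by the nodes within distance $L$ of $v$ and the edges with an endpoint within distance $L-1$ of $v$. The view determines the color. If the view is a tree, it equals the color. Let $X_t$ count the nodes whose view is isomorphic to $t$, and let $W$ count the nodes whose view is not a tree. Then $\|h(G)-X\|_1=W$.

**Lemma 10.** The following hold uniformly over small trees $t,t'$.

(a) $\mathbb EX_t=(1+O(\Lambda/n))np_t$. The expected number of ordered pairs of nodes with node-disjoint views of types $t,t'$ is $(1+O(\Lambda/n))n^2p_tp_{t'}$.

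(b) Condition on the view of $v$ being a given labeled copy of $t$. The expected number of nodes within distance $2L$ of $v$ is at most $\Lambda$. W.h.p., no node at distance between $L$ and $2L$ from $v$ has degree at least $\sqrt s$.

(c) $\mathbb E|X_t-np_t|\le\Lambda\min\{np_t,\sqrt{np_t}\}$.

(d) $\mathbb EW\le\Lambda$. W.h.p., all degrees are at most $s$, and every node counted by $W$ has a color with at most $s^{1/4}$ nodes.

*Proof.* (a) Let $t$ have $k$ nodes, $\ell$ of them at depth $L$. It has $n(n-1)\cdots(n-k+1)/|\mathrm{Aut}\,t|$ labeled copies. Each is the view of its root with probability $(c/n)^{k-1}(1-c/n)^{(k-\ell)n+O(k^2)}$. Now apply (3). The same count applies to two disjoint copies.

(b) The conditioning exposes only pairs with an endpoint at depth less than $L$. Every node at distance between $L$ and $2L$ is reached from a depth-$L$ node by a path of at most $L$ unexposed pairs. The expected number of such paths is at most $k(1+c)^L$.

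The endpoint of such a path meets at most two edges of the path and the view. To have degree at least $\Delta$, it needs $\Delta-2$ further edges, which has probability at most $c^{\Delta-2}/(\Delta-2)!$. Take $\Delta=\lceil\sqrt s\rceil$.

(c) Split the pairs counted by $X_t^2$ according to whether their views intersect. Parts (a) and (b) give $\mathbb EX_t^2\le(1+\Lambda/n)n^2p_t^2+\Lambda np_t$. Hence $\mathbb E(X_t-np_t)^2\le\Lambda np_t$. Also $\mathbb E|X_t-np_t|\le3np_t$ by (a).

(d) If the view of $v$ contains a cycle, then $G$ contains a path $v=v_0,\dots,v_j$ with $j\le3L$, together with an edge $v_jv_i$ for some $i\le j-2$. The expected number of these configurations is at most $\sum_{j\le3L}jc^{j+1}\le C^L$, which bounds $\mathbb EW$.

Condition on the presence of one configuration, and put $\Delta=\lceil\log s\rceil$. Counting paths from the configuration as in (b), the expected number of nodes of degree above $\Delta$ within distance $L$ of it is at most $C^Lc^{\Delta-2}/(\Delta-2)!$. Since $L\le\sqrt\Delta$, this is $o(1)$ even after multiplication by the expected number of configurations. So w.h.p. all the colors in question have at most $2\Delta^L=s^{o(1)}$ nodes.

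Finally, some degree exceeds $s$ with probability at most $nc^{\lceil s\rceil}/\lceil s\rceil!=o(1)$. ∎

### C.4 Rewiring around hubs

The colors of different nodes are dependent. The next lemma isolates an exactly multinomial part of the histogram.

Fix $x>0$ and take the hub family of Proposition 9(b). At the loss of a factor $\Lambda$, pass to a subfamily $\mathcal U$ whose trees have the same number $k$ of nodes, the same number $\ell$ of depth-$L$ nodes, and probabilities within a factor $2$ of each other. Put
$$N=|\mathcal U|\ge n^{(1-o(1))\varphi(x)\gamma},\qquad\mu=n\sum_{t\in\mathcal U}p_t\ge Nn^{1-x},\qquad\pi_t=\frac{np_t}\mu\le\frac2N.$$
Call a node *clean* if its view is a tree in $\mathcal U$ and no other node of degree $D$ lies within distance $2L$ of it. Let $Y$ be the number of clean nodes.

**Lemma 11.** If $\mu\to\infty$, then $Y\ge\mu/2$ w.h.p. Moreover, $\mathcal G_n$ can be partitioned into blocks on which $Y$ is constant, such that conditionally on each block,
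$$(h_t(G))_{t\in\mathcal U}=\text{a fixed vector}+\mathrm{Multinomial}(Y,\pi).$$

*Proof.* Lemma 10(a,b) gives $\mathbb EY=(1+o(1))\mu$. Distinct clean nodes have disjoint views, so $\mathbb EY(Y-1)\le(1+o(1))\mu^2$. Chebyshev's inequality proves the first claim.

For a clean node $v$, let $I_v$ be the set of nodes at distance less than $L$ from $v$, and $J_v$ the set at distance exactly $L$. A tree on $I_v\cup J_v$ rooted at $v$ is *admissible* if its type lies in $\mathcal U$ and its set of depth-$L$ nodes is $J_v$. A *rewiring* at $v$ replaces the view of $v$, whose edges are all the edges meeting $I_v$, by an admissible tree. It has the following properties.

1. The number of edges is unchanged, and so is every degree outside $I_v$. Inside $I_v$, only $v$ has degree $D$, both before and after. Thus the set of nodes of degree $D$ is unchanged.
2. The new view of $v$ is the inserted tree. The distance from $v$ to a node $u\notin I_v$ remains $L+\mathrm{dist}_{G-I_v}(J_v,u)$. Thus $v$ remains clean, with the same sets $I_v,J_v$.
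3. Every other node of degree $D$ is at distance at least $L+1$ from $I_v\cup J_v$, both before and after. Its view is therefore unchanged. No path of length at most $2L$ between two such nodes meets $I_v\cup J_v$, so whether it is clean is also unchanged.

Rewirings are thus reversible, and they preserve the set of clean nodes and all the sets $I_v,J_v$. Let the blocks be the classes of graphs connected by rewirings. A graph in a given block is specified by a free choice of one admissible tree at each clean node. All graphs in the block have the same number of edges, so these choices are conditionally independent and uniform.

The number of admissible trees of type $t$ is $(k-\ell-1)!\,\ell!/|\mathrm{Aut}\,t|$, which is proportional to $p_t$ by (3). The colors of the clean nodes are therefore independent with law $\pi$. Any other node with a color in $\mathcal U$ has degree $D$, so its color is constant on the block by properties 1 and 3. ∎

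Define
$$\rho(x)=\frac{1-x}2+\gamma_0x.$$
Suppose $x<1$. Then $\mu\to\infty$, and on the event $Y\ge\mu/2$ every coordinate of the multinomial has mean at least $y=n^{1-x}/2$. Put $r=s^{-L}N\sqrt y/200$, so that $r\ge n^{\rho(x)-o(1)}$. Lemmas 6 and 11, together with (1), give

$$\Pr\big(Y\ge\mu/2\ \text{ and }\ d_L(G,G')\le r\big)\le e\sqrt n\,2^{-N}\qquad\text{for every }G'\in\mathcal G_n. \tag{12}$$

Note that $N/\log n\to\infty$, since $\gamma s\ge s^{1/3}$.

### C.5 Sample complexity

For $x>0$, let $\mathcal H_x=\{t\in\mathcal T_L:p_t\ge n^{-x}\}$. With $\theta$ from Proposition 9(a),

$$|\mathcal H_x|\le n^{\theta x}Z_L(\theta)\le n^{(1+o(1))\varphi(x)\gamma}. \tag{13}$$

**Proof of Theorem 1(a,b).**

*Upper bounds.* If all degrees are at most $s$, then $K_L(G)\le W+\sum_{t\text{ small}}\mathbf 1\{X_t>0\}$. By Lemma 10, the right side has expectation at most
$$\Lambda+\sum_t\min\{1,2np_t\}\le\Lambda+2n^\theta Z_L(\theta).$$
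Apply Proposition 9(a) with $x=1$ and Markov's inequality. W.h.p., $K_L(G)\le K$ for some $K=n^{(1+o(1))\gamma}$.

There are at most $e^\Lambda$ small trees. Hence at most $((n+1)e^\Lambda)^K$ histograms are supported on at most $K$ of them. Lemma 5 with $\delta=0$ gives the upper bound in (b).

*Lower bounds.* Fix $x<1$ and use Appendix C.4. Given a block with $Y\ge\mu/2$, each color in $\mathcal U$ is missing with probability at most $\exp(-n^{1-x}/2)$. Since $N\le n^x$, all of them appear w.h.p.

Next let $m\le2^{N/2}$. By (12) and a union bound, each sample is w.h.p. at distance more than $r$ from all the others. The samples with this property have distinct histograms, so $\mathcal F_L$ realizes every sign pattern on them. Hence $\mathcal R_m(\mathcal F_L)\ge1-o(1)$, uniformly in these $m$. Letting $x\uparrow1$ completes (a) and (b). ∎

**Proof of Theorem 1(c).**

*Upper bound.* Suppose $\gamma_0<1$ and fix $x>1/(1-\gamma_0)$. The expected number of nodes whose view is a small tree outside $\mathcal H_x$ is at most
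$$2n\sum_{t\notin\mathcal H_x}p_t\le2n^{1-x(1-\theta)}Z_L(\theta)=o(1).$$
By Lemma 10(d), $h(G)$ is therefore w.h.p. supported on a fixed set of size
$$d\le|\mathcal H_x|+4^{s^{1/4}}\le n^{(1+o(1))\varphi(x)\gamma}.$$

We have $\tanh z=\mathbb E\,\mathrm{sign}(z-\xi)$ when $\xi$ has distribution function $(1+\tanh)/2$. On these graphs, $\mathcal F^{\rm lin}_L$ thus consists of mixtures of affine classifiers on $\mathbb R^d$, which have VC dimension $d+1$. Hence $\mathcal R_m(\mathcal F_L^{\rm lin})\le C\sqrt{(d+1)/m}+o(1)$. Let $x\downarrow1/(1-\gamma_0)$, recalling that $\gamma_0=0$ when $L=2$.

*Lower bound.* Fix $x>0$ with $x(1-\gamma_0)<1$. Then $\mu\ge n^{1-x+\gamma_0x-o(1)}\to\infty$, so $Y\ge1$ w.h.p. Restrict all histograms to $\mathcal U$, and let $V$ be the span of the histograms of $m-1$ of the samples.

For the remaining sample, condition on its block and on the colors of all its clean nodes but one. Its histogram is then $z+e_t$, where $z$ is fixed, $e_t$ is a coordinate vector, and $t\sim\pi$. The vectors $z+e_t$ are affinely independent, so at most $m$ of them lie in $V$. Each sample thus lies outside the span of the others with probability at least $1-2m/N-o(1)$.

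For each such sample $i$, choose $\beta_i$ with $\langle\beta_i,h(G_j)\rangle=\mathbf 1\{i=j\}$ for all $j$. Taking $\beta=B\sum_i\sigma_i\beta_i$ with $B\to\infty$ gives
$$\mathcal R_m(\mathcal F_L^{\rm lin})\ge1-2m/N-o(1).$$
Hence $m^*(\mathcal F_L^{\rm lin})\ge n^{(1-o(1))\varphi(x)\gamma}$. Let $x\uparrow1/(1-\gamma_0)$, or let $x\to\infty$ if $\gamma_0=1$. ∎

**Proof of Theorem 3.**

*Lower bounds.* Fix $x<1$ with $\rho(x)>b$. Then $r>2/\lambda$ in (12) for large $n$. Every sign pattern on an $r$-separated set is $\lambda$-Lipschitz, and it extends to a member of $\mathcal F_{L,\lambda}$ by McShane's extension followed by clipping. The argument for Theorem 1(b) therefore gives
$$\log\log m^*(\mathcal F_{L,\lambda})\ge(1-o(1))\varphi(x)\gamma s.$$
In case (a), let $x\uparrow1$. In case (b), $\rho$ is strictly decreasing and equals $b$ at $x_*=(1-2b)/(1-2\gamma_0)\in(0,1]$. Let $x\uparrow x_*$.

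*Upper bounds.* Case (a), and case (b) with $x_*=1$, follow from $\mathcal F_{L,\lambda}\subseteq\mathcal F_L$. For the rest, take a finite set $\mathcal H\subseteq\mathcal T_L$ and put
$$Q=1+\sum_{t\notin\mathcal H}\min\{np_t,\sqrt{np_t}\}.$$
By Lemma 10(c,d) and Markov's inequality, there is an event $\mathcal E$ of probability $1-o(1)$ on which all degrees are at most $s$ and
$$W+\sum_{t\text{ small},\ t\notin\mathcal H}|X_t-np_t|\le\Lambda Q.$$
Split $\mathcal E$ according to $(h_t)_{t\in\mathcal H}$. By (1), each cell has diameter at most $\Lambda Q$. Lemma 5 gives

$$\mathcal R_m(\mathcal F_{L,\lambda})\le\sqrt{(n+1)^{|\mathcal H|}/m}+\lambda\Lambda Q+o(1). \tag{14}$$

In case (b), fix $x\in(x_*,1)$ and take $\mathcal H=\mathcal H_x$. The sequence $\theta$ of Proposition 9(a) is eventually below $1/2$. For $t\notin\mathcal H_x$ we thus have $\sqrt{np_t}\le n^{(1-x)/2+\theta x}p_t^\theta$. Hence $Q\le n^{\rho(x)+o(1)}$, and $\lambda\Lambda Q\to0$ because $\rho(x)<b$. Combine (13) with (14) and let $x\downarrow x_*$.

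In case (c), take $\mathcal H=\emptyset$ and $\theta'=\max\{\theta,1/2\}$, with $\theta$ from Proposition 9(a) for $x=1$. Since $\min\{y,\sqrt y\}\le y^{\theta'}$,
$$Q\le1+n^{\theta'}Z_L(\theta')\le n^{\max\{\gamma_0,1/2\}+o(1)}.$$
Now (14) proves the claim. ∎

**Proof of Corollary 4.** With $\mathcal H=\emptyset$, the event $\mathcal E$ above has diameter at most $n^{\max\{\gamma_0,1/2\}+o(1)}$. This is the upper bound on $d_L(G,G')$. The lower bound follows from (12), since $\sup_{0<x<1}\rho(x)=\max\{1/2,\gamma_0\}$.

For the second claim, fix $x<1$ with $\gamma_0x>\gamma_0-\varepsilon$. Then $m\sqrt n\,2^{-N}\to0$. By (12) and Markov's inequality, w.h.p. at least half of the graphs in $S$ are at distance more than $r$ from every graph in $S'$. Thus $W_1(S,S')\ge r/2\ge n^{\rho(x)-o(1)}$. Let $x\uparrow1$. ∎
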